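# Observation patterns for which the χ² rank test holds at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares residual in noisy matrix completion is approximately noncentral χ² when the noise is small and the true matrix is generic. We ask for which observation patterns this law is a true upper bound on the residual, whatever the mean matrix, the noise level and the fitted rank. We show that these are exactly the doubly chordal patterns: those whose bipartite graph has at least two chords in every cycle of length six or more. They include monotone dropout and nested block designs. For all other patterns the bound already fails at rank one, for every positive noncentrality and every significance level. For replicated or well-connected patterns, the same characterization holds at each fixed rank. The obstruction is the mean curvature of the model, which we express through effective resistances in the observation graph.

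## I. Introduction

Choosing the rank is a basic step in fitting a matrix with missing entries. Shapiro, Xie and Zhang [1], [2] treat it as a goodness-of-fit problem. They show that the normalized residual converges to a noncentral χ² law, whose degrees of freedom come from the characteristic rank of the model and whose noncentrality measures the lack of fit. The noncentral case matters because data are seldom exactly of low rank. It is the basis for tests of approximate fit and for confidence bounds on the approximation error (cf. [3]).

This limit is taken near a fixed smooth point of the model as the noise vanishes. It gives no guarantee when some singular values are comparable to the noise, which is when the rank is hard to choose. The observation pattern, however, is known and can often be designed. It is therefore natural to ask: *for which patterns can the χ² critical values be trusted with no condition on the signal or on the noise level?*

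In this paper, we answer this question for real matrices and Gaussian noise. The noncentral χ² law bounds the residual at all ranks if and only if the pattern is doubly chordal. For sufficiency, we remove rows and columns one at a time, after a rotation that takes the signal out of them. For necessity, we show that the bound forces the model to have zero mean curvature, and we compute this curvature from an electrical network.

For a fully observed matrix, the central χ² bound is classical [4], and our rotation extends the usual argument for that case. Andrews and Mikusheva [5] obtain finite-sample bounds for general nonlinear models by enlarging the critical value according to the maximal curvature. Our models are singular cones, so their curvature is unbounded, and we leave the critical value unchanged. Klartag [6] proves an inequality of the form studied here for zero sets of holomorphic maps, using the complex structure.

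Our work is also related to minimal submanifolds. Real determinantal varieties are minimal [7], [8]. Recently, a real matrix Schubert variety was shown to be minimal exactly when it is vexillary [9], [10], which covers staircase patterns. We obtain minimality for all doubly chordal patterns, together with a converse, as a consequence of the statistical result. These graphs are the bipartite distance-hereditary graphs [11]. They also characterize the quasi-independence models with a rational maximum likelihood estimator [12].

Section II gives the background, Section III the main results, and Section IV applications and examples. Section V lists what remains open. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}$ for the corresponding distance to a set. We put $Q_{k,\delta}(t)=\Pr(\chi^2_k(\delta)>t)$, where $\chi_0^2(\delta)$ is understood to be zero. The density of $\chi^2_k(\delta)$ is $f_{k,\delta}$.

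## II. Background

Let $\Omega\subset\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ be the set of observed positions, and let $P_\Omega X=(X_{ij})_{(i,j)\in\Omega}$. For $r\ge1$ consider the map
$$G(\theta)=P_\Omega(UV^\top),\qquad \theta=(U,V)\in\mathbb R^{n_1\times r}\times\mathbb R^{n_2\times r}.$$
Its image $\mathfrak M_r\subset\mathbb R^\Omega$ is a cone. Its *characteristic rank* $\mathfrak r$ is the maximal rank of the differential $dG(\theta)$, and
$$k=|\Omega|-\mathfrak r$$
is the number of degrees of freedom. (In [1] the unobserved entries are kept as free coordinates, which gives the same $k$.)

We observe
$$Y=\mu+\sigma Z,$$
where $\mu\in\mathbb R^\Omega$ is arbitrary, $\sigma>0$, and $Z$ is standard Gaussian. The test statistic and the noncentrality are
$$T_r=\sigma^{-2}\operatorname{dist}^2(Y,\mathfrak M_r),\qquad \delta_r=\sigma^{-2}\operatorname{dist}^2(\mu,\mathfrak M_r).$$
These are infima, which need not be attained. The limit in [1] corresponds to $\sigma\to0$ with $\mu=x_0+\sigma\gamma$ and $x_0\in\mathfrak M_r$.

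We identify $\Omega$ with the bipartite graph whose vertices are the rows and columns and whose edges are the observed positions. The subgraph induced by a vertex set $S$ is $\Omega[S]$. Two rows, or two columns, are *twins* if they have the same neighbors.

**Definition II.1 (Doubly chordal pattern).** The pattern $\Omega$ is *doubly chordal* if every cycle of length at least six has at least two chords.

The smallest patterns that are not doubly chordal are the *domino* and the *hexagon*:
$$\begin{pmatrix}*&*&?\\ *&*&*\\ ?&*&*\end{pmatrix},\qquad \begin{pmatrix}*&*&?\\ ?&*&*\\ *&?&*\end{pmatrix}.$$

We need three graph-theoretic facts. The first two belong to the theory in [11], but we prove all three.

**Proposition II.1.**

(i) *A pattern is doubly chordal if and only if it has no induced domino and no induced cycle of length at least six.*

(ii) *A nonempty doubly chordal pattern has a non-isolated vertex whose neighbors are pairwise twins.*

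(iii) *Suppose that $\Omega$ is not doubly chordal, that $\Omega[D]$ is connected, and that every vertex has a neighbor in $D$. Then $\Omega[D\cup S]$ is not doubly chordal for some set $S$ of at most six vertices.*

If $dG(\theta)$ has rank $\mathfrak r$, then $G$ maps a neighborhood of $\theta$ onto a smooth manifold whose tangent space $\mathcal T$ at $G(\theta)$ is the image of $dG(\theta)$. Let $\Pi$ be the orthogonal projection onto $\mathcal T^\perp$. The second fundamental form $B$ of this manifold satisfies
$$B(\xi,\xi)=2\,\Pi P_\Omega(\dot U\dot V^\top)\quad\text{whenever}\quad \xi=dG(\theta)(\dot U,\dot V).$$

**Definition II.2 (Mean curvature).** At a point $\theta$ of rank $\mathfrak r$, the *mean curvature* is the trace of $B$. Equivalently,
$$H(\theta)=2\,\Pi\,\mathbb E\,P_\Omega(\dot U\dot V^\top),\tag{1}$$
where $(\dot U,\dot V)$ is any centered Gaussian vector whose image under $dG(\theta)$ is standard Gaussian on $\mathcal T$. We call $\mathfrak M_r$ *minimal* if $H$ vanishes at all such points.

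## III. The test statistic in finite samples

### A. Doubly chordal patterns

**Theorem III.1 (Finite-sample bound).** *Suppose that $\Omega$ is doubly chordal. Then for every $r\ge1$, $\mu\in\mathbb R^\Omega$, $\sigma>0$ and $t\ge0$,*
$$\Pr(T_r>t)\le Q_{k,\delta_r}(t).\tag{2}$$

No smoothness, identifiability or incoherence is assumed. In particular, the mean may have rank below $r$, or singular values of the same order as the noise.

### B. The effect of curvature

It is well known that curvature governs the corrections to linear theory in nonlinear regression (e.g., [13]). We need the following form of this principle.

**Proposition III.1.** *Let $k\ge1$ and $t>0$.*

(i) *For $\theta$ in a dense open set of points of rank $\mathfrak r$, the following holds. If $\gamma\in\mathcal T^\perp$, $\delta=\|\gamma\|^2$ and $\mu=G(\theta)+\sigma\gamma$, then $\delta_r=\delta$ for all small $\sigma$, and*
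$$\Pr(T_r>t)=Q_{k,\delta}(t)-\sigma f_{k+2,\delta}(t)\,\langle\gamma,H(\theta)\rangle+O(\sigma^{3/2}).\tag{3}$$

(ii) *If $\mathfrak M_r$ is not minimal, then for every $\sigma>0$ and $\delta>0$ there is a mean $\mu$ with $\delta_r=\delta$ and $\Pr(T_r>t)>Q_{k,\delta}(t)$.*

At rank one the mean curvature is explicit. Give each edge $(i,j)$ of a connected pattern a conductance $c_{ij}>0$. For a function $\phi$ on the vertices, put $\mathcal E(\phi)=\sum_\Omega c_{ij}(\phi_i-\phi_j)^2$. The *effective resistance* $R_{ij}$ between row $i$ and column $j$ is given by
$$1/R_{ij}=\min\{\mathcal E(\phi):\phi_i-\phi_j=1\}.\tag{4}$$

**Proposition III.2.** *Let $\Omega$ be connected and $r=1$. Let $u,v$ have no zero entries, and take $c_{ij}=u_i^2v_j^2$.*

(i) *$H(u,v)=0$ if and only if there are numbers $p_i,q_j$ with $R_{ij}=p_i+q_j$ for all $(i,j)\in\Omega$.*

(ii) *If $\Omega$ is not doubly chordal, then $H(u,v)\ne0$ for some such $u,v$.*

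To reach higher ranks, we evaluate $H$ at points where the differential splits into rank-one problems. Partitions of this kind are a known device for computing Jacobian ranks in completion and rigidity theory [14], [15].

**Proposition III.3.** *Partition the rows into nonempty classes $I_1,\dots,I_r$ and the columns into nonempty classes $J_1,\dots,J_r$. Suppose that all $r^2$ graphs $\Omega[I_a\cup J_b]$ are connected and that $\Omega[I_1\cup J_1]$ is not doubly chordal. Then $\mathfrak M_r$ is not minimal.*

### C. Characterization of the patterns

Let $n=n_1+n_2$. For a given rank $r$, consider the following assumptions, in which $C$ is a sufficiently large absolute constant.

**(A)** Every row and every column has at least $r-1$ twins other than itself.

**(B)** The vertex connectivity of $\Omega$ is at least $Cr^2\log n$.

Assumption (A) describes block patterns whose blocks have size at least $r\times r$. It holds for every pattern when $r=1$.

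**Theorem III.2 (Converse).** *Suppose that $\Omega$ is not doubly chordal and that (A) or (B) holds. Then $k\ge1$ and $\mathfrak M_r$ is not minimal. For all $\sigma,\delta,t>0$ there is a mean $\mu$ with $\delta_r=\delta$ and*
$$\Pr(T_r>t)>Q_{k,\delta}(t).$$

Together, the two theorems answer the question of Section I.

**Corollary III.3.** *For any pattern $\Omega$ the following are equivalent.*

(i) *$\Omega$ is doubly chordal.*

(ii) *The bound (2) holds for all $r,\mu,\sigma,t$.*

(iii) *For some $\sigma,\delta,t>0$, the bound (2) holds at rank one for all $\mu$ with $\delta_1=\delta$.*

(iv) *$\mathfrak M_r$ is minimal for every $r$.*

(v) *$\mathfrak M_1$ is minimal.*

**Remark III.1.** For a single rank $r\ge2$, the converse needs some assumption such as (A) or (B). The proof of Theorem III.1 shows that rows and columns with at most $r$ observed entries change neither $T_r$ nor $k$. Thus the disjoint union of a hexagon and a full $3\times3$ block satisfies (2) at rank two.

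## IV. Applications

### A. Tests, confidence bounds and rank selection

Let $\Omega$ be doubly chordal and $k\ge1$. To test $\delta_r\le\delta_0$ for a given $\delta_0\ge0$, reject when $Q_{k,\delta_0}(T_r)<\alpha$. By (2) this test has level $\alpha$. By (3) and scaling, its size is exactly $\alpha$ for each $\sigma$, so the critical value cannot be lowered. Inverting these tests gives the lower confidence bound
$$\inf\{\delta\ge0:Q_{k,\delta}(T_r)\ge\alpha\}$$
for $\delta_r$, with coverage at least $1-\alpha$.

The sequential procedure of [1] selects the first rank $\hat r$ accepted with $\delta_0=0$. If the true rank is $r^*\ge1$, then $\hat r>r^*$ requires a rejection at $r^*$. Hence $\Pr(\hat r>r^*)\le\alpha$ at every noise level.

If $\sigma^2$ is estimated by an independent scaled χ² variable, for example from replicates, conditioning on that estimate gives the same conclusions with the noncentral $F$ law. All these statements concern the global infimum $T_r$. A local minimizer may give a larger residual.

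### B. Common designs

A domino or an induced cycle of length at least six contains two rows whose supports overlap without being nested. It also contains no twins. Proposition II.1(i) therefore shows that the following patterns are doubly chordal.

- Patterns in which any two row supports are nested or disjoint. These include monotone dropout and the untreated entries of a panel with staggered adoption.
- Patterns obtained from a forest by replicating rows and columns. These include designs in which everyone answers a common set of items and one of several disjoint modules.

In contrast, the three-form design, in which each group omits a different one of three modules, contains a hexagon. A tridiagonal band of size at least three contains a domino.

### C. Two missing entries

A full $m\times m$ pattern with one entry deleted is a staircase, so (2) holds at every rank. Now let $m\ge3$ and delete two entries in different rows and columns. Let $I_1\times J_1$ be a $3\times3$ block containing both. This block is a domino, and all other blocks of any partition extending it are fully observed. By Propositions III.3 and III.1, the bound (2) fails at every rank $1\le r\le m-2$.

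### D. Failure under an exact low-rank model

Theorem III.2 concerns $\delta>0$, and the excess it detects may be small. On other patterns, however, the test can break down completely, even when the model is exact and the noise tends to zero.

**Proposition IV.1.** *Let $m\ge4$ be even, and let $\Omega$ consist of the positions $(i,i)$ and $(i,i+1)$ of an $m\times m$ matrix, with indices modulo $m$. Put $v_j=2$ for odd $j$, $v_j=1$ for even $j$, and $u_i=1/v_{i+1}$. Let $\mu=P_\Omega(uv^\top)$ and $r=1$, so that $k=1$ and $\delta_1=0$. If $m\to\infty$ with $m\sigma^2\to\infty$ and $\sigma^2\log m\to0$, then $T_1\to\infty$ in probability.*

The true matrix here has all entries in $[1/2,2]$ and is the only rank-one completion of its observed entries. Yet the $\chi^2_1$ test rejects its rank with probability tending to one.

## V. Conclusions

The noncentral χ² law of [1] is a finite-sample bound at all ranks exactly for the doubly chordal patterns. These are also exactly the patterns whose low-rank models all have zero mean curvature.

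Two finer questions are not settled here. The first is to characterize validity at a single rank $r\ge2$ when neither (A) nor (B) holds. The second is to characterize validity under the exact hypothesis $\delta_r=0$ alone. There double chordality is sufficient, and Proposition IV.1 shows that some condition is needed. However, the first-order term in (3) vanishes, so the class of valid patterns may be larger.

## Appendix

**Proof of Proposition II.1.** (i) Neither of the listed graphs is doubly chordal, and double chordality passes to induced subgraphs. Conversely, take a cycle of length at least six with at most one chord. If it has no chord, it is induced. Otherwise the chord splits it into two induced cycles. Either one of them has length at least six, or both have length four and form an induced domino.

For (ii) and (iii), we first consider a connected doubly chordal graph with a root $o$. The *level* of a vertex is its distance from $o$. Since the graph is bipartite, every edge joins consecutive levels.

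*Claim. If $a,b$ have level $\ell\ge1$ and a common neighbor $c$ of level $\ell+1$, then they have the same neighbors at level $\ell-1$.*

This is clear for $\ell=1$. Let $\ell\ge2$, and suppose that $a'$ has level $\ell-1$ and is adjacent to $a$ but not to $b$. Choose a neighbor $b'$ of $b$ at level $\ell-1$. Join $a'$ to $b'$ by a shortest path among those whose inner vertices have level at most $\ell-2$. This path is induced. Together with $b,c,a$ it forms a cycle of length at least six whose only possible chord is $ab'$. This contradiction proves the claim.

The claim has the following consequence.

$(*)$ *If $w,a,c,b$ is an induced path and $w,a,c$ have levels $\ell-1,\ell,\ell+1$, then $b$ has level $\ell+2$.*

Place the root at one end of an induced path. Its first three vertices have levels $0,1,2$, and repeated use of $(*)$ shows that it is a shortest path. Hence connected induced subgraphs of a doubly chordal graph preserve distances.

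(ii) Root a component that contains an edge. Let $L$ be its last level, and let $c$ have the smallest degree among the vertices of level $L$. If $L=1$, then $c$ has only one neighbor, and we are done.

Let $L\ge2$, and suppose that two neighbors $a,b$ of $c$ are not twins. By the claim, they have the same neighbors at level $L-2$; let $w$ be one of these. After interchanging $a$ and $b$ if needed, some $c'$ of level $L$ is adjacent to $a$ but not to $b$. Since $\deg c'\ge\deg c$, the vertex $c'$ has a neighbor $b'$ that is not adjacent to $c$. The claim applied to $a,b',c'$ shows that $b'$ is adjacent to $w$. The six-cycle $c,a,c',b',w,b$ then has the single chord $aw$, a contradiction.

(iii) All graphs $\Omega[D\cup S]$ are connected. Suppose that they are doubly chordal whenever $|S|\le6$. Then $\Omega$ has no induced domino, so it has an induced cycle $x_0,\dots,x_{L-1}$ with $L\ge6$.

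Let $h_j$ be the distance from $x_0$ to $x_j$ in $\Omega[D\cup\{x_0,x_j\}]$. By preservation of distances, $h_j$ is also their distance in $\Omega[D\cup S]$ whenever $x_0,x_j\in S$ and $|S|\le6$. In particular, $h_j=j$ for $j\le2$.

For $2\le j\le L-2$, the path $x_{j-2},x_{j-1},x_j,x_{j+1}$ is induced. Apply $(*)$ in $\Omega[D\cup S]$, where $S$ consists of this path and the root $x_0$. By induction, $h_{j+1}=j+1$. Thus $h_{L-1}=L-1$, although $x_{L-1}$ is adjacent to $x_0$. This is a contradiction. ∎

**Proof of Theorem III.1.** By scaling, assume $\sigma=1$. Fix $r$ and drop it from the notation. Since $Q_{k,\lambda}(t)$ is continuous in $\lambda$, it suffices to prove that for every matrix $X$ of rank at most $r$,
$$\Pr(T>t)\le Q_{k,\lambda}(t),\qquad\lambda=\|\mu-P_\Omega X\|^2.\tag{5}$$
We use induction on $n_1+n_2$. If $\Omega$ is empty, then $T=0$. Otherwise, by Proposition II.1(ii), either some non-isolated vertex has degree at most $r$, or there are $r+1$ non-isolated pairwise twins. After transposing if needed, there is therefore a row $i$, with support $N$ of size $d\ge1$, such that one of the following holds:

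(a) $d\le r$;

(b) $d>r$, and $r$ other rows have support $N$.

Delete row $i$. The remaining pattern is doubly chordal, and we mark its objects by primes. Write $Y=(Y',y)$ and $\mu=(\mu',\mu'')$, where $y,\mu''\in\mathbb R^N$. Let $V_N$ consist of the rows of $V$ indexed by $N$.

*Step 1: degrees of freedom.* The map $G'$ does not depend on row $i$ of $U$. The derivative of row $i$ of $G$ with respect to that row of $U$ is $V_N$, which generically has rank $\min(d,r)$. Hence $\mathfrak r\ge\mathfrak r'+\min(d,r)$.

In case (a) equality holds, because only $d$ coordinates were deleted. In case (b), consider the dense open set where the rows of $U$ indexed by the $r$ twins of $i$ are independent. There row $i$ of $U$ is a combination of them, with a smooth coefficient vector $c(\theta)\in\mathbb R^r$. Row $i$ of $G$ is the same combination of the corresponding rows of $G'$. So $G$ is a smooth function of $(G',c)$, and $\mathfrak r\le\mathfrak r'+r$. In both cases,
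$$k=k'+\max(d-r,0).\tag{6}$$

*Step 2: extending a fit.* For each value of $Y'$ there is a subspace $\mathcal L\subset\mathbb R^N$ of dimension $\min(d,r)$ such that
$$T\le T'+\operatorname{dist}^2(y,\mathcal L)\quad\text{for all }y.\tag{7}$$
To see this, take a minimizing sequence $(U'_s,V_s)$ for $T'$. Perturb it so that each $(V_s)_N$ has rank $\min(d,r)$, and let $\mathcal L_s$ be the column space of $(V_s)_N$. Since row $i$ of $U$ is free,
$$T\le\|Y'-G'(U'_s,V_s)\|^2+\operatorname{dist}^2(y,\mathcal L_s).$$
A subsequence of the $\mathcal L_s$ converges in the Grassmannian, which gives (7).

*Step 3: the distribution.* In case (a) we have $\mathcal L=\mathbb R^N$, so $T=T'$. Also $k=k'$ and $\lambda'\le\lambda$. Thus (5) follows from the induction hypothesis.

In case (b), the $r+1$ rows of $X$ indexed by $i$ and its twins are linearly dependent. Hence an orthogonal transformation of these rows makes row $i$ of $X$ zero. Since the rows have the same support, this transformation acts orthogonally on $\mathbb R^\Omega$. It preserves $\mathfrak M$ and the law of the noise. Applying it to $Y$, $\mu$ and $X$ changes neither $T$ nor $\lambda$. We may therefore assume that row $i$ of $X$ is zero, so that
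$$\lambda=\lambda'+\|\mu''\|^2.$$

The vector $y$ is independent of $Y'$. For fixed $Y'$, the variable $\operatorname{dist}^2(y,\mathcal L)$ is $\chi^2_{d-r}$ with noncentrality $\operatorname{dist}^2(\mu'',\mathcal L)\le\|\mu''\|^2$. Let $W\sim\chi^2_{d-r}(\|\mu''\|^2)$ be independent of $Y'$. By (7),
$$\Pr(T>t\mid Y')\le\Pr(T'+W>t\mid Y').$$
Neither side involves $\mathcal L$, so no measurable choice of $\mathcal L$ is required. By the induction hypothesis, $T'$ is stochastically smaller than $\chi^2_{k'}(\lambda')$. Taking expectations, adding the independent χ² variables and using (6) gives (5). ∎

**Proof of Proposition III.1.** (i) The real Zariski closure $\mathcal V$ of $\mathfrak M_r$ is irreducible of dimension $\mathfrak r$. Its singular points form a proper algebraic subset, and near every other point it is a smooth manifold of dimension $\mathfrak r$ [17, Chs. 2–3]. The points $\theta$ of rank $\mathfrak r$ at which $x_0=G(\theta)$ is nonsingular therefore form a dense open set. At such a point $G$ is a submersion into $\mathcal V$, so $\mathfrak M_r$ and $\mathcal V$ coincide near $x_0$. Locally, then, $\mathfrak M_r$ is a smooth graph
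$$x=x_0+p+h(p),\qquad p\in\mathcal T,\qquad h(p)=\tfrac12B(p,p)+O(\|p\|^3)\in\mathcal T^\perp.$$
For $x$ on this graph and small $\sigma$,
$$\|\mu-x\|^2-\sigma^2\delta\ge\|p\|^2-2\sigma\|\gamma\|\|h(p)\|\ge0.$$
The rest of $\mathfrak M_r$ is bounded away from $x_0$. Hence $\delta_r=\delta$.

Write $Y=x_0+\sigma(\xi+\eta)$, where $\xi$ and $\eta-\gamma$ are independent standard Gaussian vectors on $\mathcal T$ and $\mathcal T^\perp$. The event $\|\xi\|+\|\eta\|\le\sigma^{-1/6}$ has probability $1-O(\sigma^2)$. On this event, only graph points with $\|p\|\le2\sigma^{5/6}$ can be closer to $Y$ than $x_0$ is. On that ball, $h$ has Lipschitz constant $K=O(\sigma^{5/6})$.

Put $w=\sigma\eta-h(\sigma\xi)$. For each such graph point $x$,
$$\|w\|\le\|\sigma\eta-h(p)\|+K\|p-\sigma\xi\|\le\sqrt{1+K^2}\,\|Y-x\|.$$
The choice $p=\sigma\xi$ gives $\|Y-x\|=\|w\|$. Since $\|w\|/\sigma=O(\sigma^{-1/6})$, it follows that uniformly on the event,
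$$\sqrt{T_r}=\big\|\eta-\tfrac\sigma2B(\xi,\xi)\big\|+O(\sigma^{3/2}).$$

Given $\xi$, the vector inside the norm has density at most $(2\pi)^{-k/2}$. It therefore falls in a shell of width $O(\sigma^{3/2})$ about the radius $\sqrt t$ with probability $O(\sigma^{3/2})$. With $\Psi(g)=Q_{k,\|g\|^2}(t)$, we obtain
$$\Pr(T_r>t)=\mathbb E\,\Psi\big(\gamma-\tfrac\sigma2B(\xi,\xi)\big)+O(\sigma^{3/2}).$$
The function $\Psi$ is the Gaussian convolution of an indicator, so its second derivatives are bounded. The standard identity $\partial_\delta Q_{k,\delta}(t)=f_{k+2,\delta}(t)$ gives $\nabla\Psi(\gamma)=2f_{k+2,\delta}(t)\gamma$. Since $\mathbb EB(\xi,\xi)=H(\theta)$, Taylor's formula yields (3).

(ii) In (1) we may take $(\dot U,\dot V)=dG(\theta)^+Z$, where $+$ denotes the pseudoinverse. This shows that $H$ is continuous on the open set of points of rank $\mathfrak r$. If $H$ is not identically zero, it is therefore nonzero at a point covered by (i). Take $\gamma=-\sqrt\delta\,H/\|H\|$. Since $f_{k+2,\delta}(t)>0$, formula (3) gives the strict inequality for small $\sigma$. Multiplying $\mu$ and $\sigma$ by the same positive number changes neither $\delta_r$ nor the law of $T_r$. The result thus holds for every $\sigma$. ∎

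**Proof of Proposition III.2.** (i) Put $x_{ij}=u_iv_j$. Write $\dot u_i=u_i\phi_i$ and $\dot v_j=-v_j\phi_j$, where $\phi$ is a function on the vertices. Then
$$dG(\dot u,\dot v)=\big(x_{ij}(\phi_i-\phi_j)\big)_\Omega,\qquad\|dG(\dot u,\dot v)\|^2=\mathcal E(\phi).$$
Thus $\mathcal T$ consists of the vectors $(x_{ij}(p_i+q_j))_\Omega$. By connectedness its dimension is $n_1+n_2-1$, which is the maximum possible.

Fix $\phi=0$ at one vertex, and give $\phi$ the density proportional to $e^{-\mathcal E(\phi)/2}$. Its image is standard Gaussian on $\mathcal T$, and
$$\mathbb E(\phi_i-\phi_j)^2=\max_{\psi\ \text{nonconstant}}\frac{(\psi_i-\psi_j)^2}{\mathcal E(\psi)}=R_{ij}.$$
Consequently,
$$2\,\mathbb E\,\dot u_i\dot v_j=x_{ij}\big(R_{ij}-\mathbb E\phi_i^2-\mathbb E\phi_j^2\big).$$
The last two terms contribute a tangent vector. By (1), $H=\Pi(x_{ij}R_{ij})_\Omega$, which proves (i).

(ii) If $R_{ij}=p_i+q_j$, then the alternating sum of the $R_{ij}$ around any cycle is zero. Let $F$ be an induced domino or an induced cycle of length at least six. We first violate this condition in $F$ itself.

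In a domino, take unit conductances. By the series and parallel laws, the middle edge has effective resistance $3/5$, and every other edge has $11/15$. The alternating sum around either square is $\pm2/15$.

In a cycle of length $2\ell$, take $u_i=v_j=2^{-1/2}$ at the ends of one edge, and let all other entries of $u,v$ be one. The edge resistances $\rho_e=1/c_e$ are $4$ on that edge, $2$ on its two neighbors, and $1$ elsewhere. Their sum is $2\ell+5$, so $R_e=\rho_e-\rho_e^2/(2\ell+5)$. The alternating sums of $\rho_e$ and $\rho_e^2$ are $1$ and $9$. That of $R_e$ is therefore
$$1-\frac9{2\ell+5}\ne0\qquad(\ell\ge3).$$

Now set the entries of $u,v$ outside $F$ equal to $\varepsilon$. Since $F$ is induced, all conductances outside $F$ tend to zero with $\varepsilon$. For an edge of $F$, the minimum in (4) is at least the corresponding minimum for $F$. Extending the minimizer for $F$ by zero shows that it exceeds that value by $o(1)$. So the effective resistances converge to those of $F$, and the alternating sum is nonzero for small $\varepsilon>0$. ∎

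**Proof of Proposition III.3.** Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. For $i\in I_a$, let row $i$ of $U$ be $u_ie_a^\top$. For $j\in J_b$, let row $j$ of $V$ be $v_je_b^\top$. Here all $u_i,v_j$ are nonzero. For an observed position in $I_a\times J_b$,
$$(\dot UV^\top+U\dot V^\top)_{ij}=\dot U_{ib}\,v_j+u_i\,\dot V_{ja}.$$
Assign the variables $\dot U_{ib}$ for $i\in I_a$, and $\dot V_{ja}$ for $j\in J_b$, to block $(a,b)$. Each variable belongs to exactly one block. Thus $dG$ is the direct sum of the rank-one differentials of the connected graphs $\Omega[I_a\cup J_b]$. Its rank is
$$\sum_{a,b}(|I_a|+|J_b|-1)=r(n_1+n_2-r).$$
This is the dimension of the manifold of rank-$r$ matrices, so it equals $\mathfrak r$. The projection $\Pi$ splits over the same blocks.

In (1), take the variables of different blocks to be independent. For $(i,j)\in I_1\times J_1$,
$$\mathbb E(\dot U\dot V^\top)_{ij}=\sum_{c=1}^r\mathbb E\,\dot U_{ic}\dot V_{jc}=\mathbb E\,\dot U_{i1}\dot V_{j1},$$
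because $\dot U_{ic}$ belongs to block $(1,c)$ and $\dot V_{jc}$ to block $(c,1)$. Hence block $(1,1)$ of $H$ is the rank-one mean curvature of $\Omega[I_1\cup J_1]$. By Proposition III.2, it is nonzero for suitable $u,v$. ∎

**Proof of Theorem III.2.** It suffices to show that $\mathfrak M_r$ is not minimal. This implies $k\ge1$, and Proposition III.1(ii) gives the rest. We construct the partition required by Proposition III.3.

*Assumption (A).* The map $G$ is a product over the components of $\Omega$, and $H$ splits accordingly. We may thus pass to a component that is not doubly chordal; it still satisfies (A). Distribute each class of twins among the $r$ row classes, or the $r$ column classes, so that each of these receives at least one member.

Every $\Omega[I_a\cup J_b]$ then contains a representative of every class of twins. Replacing the vertices of a walk by their representatives shows that it is connected. It also contains an induced domino or an induced cycle of length at least six, since the vertices of such a subgraph of $\Omega$ lie in distinct classes of twins. This gives the required partition.

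*Assumption (B).* We use the following theorem from [16]. There are absolute constants $\beta,c>0$ with this property. If an $n$-vertex graph is $\kappa$-connected and each vertex is kept independently with probability $p$, where $\kappa p^2\ge\beta\log n$, then with probability at least $1-1/n$ the kept vertices induce a graph of vertex connectivity at least $c\kappa p^2$.

Assign each row and each column independently and uniformly to one of $r$ classes. Each set $I_a\cup J_b$ is then a sample with $p=1/r$. For large $C$, Assumption (B) gives $r^2<n$, and each $\Omega[I_a\cup J_b]$ is $7$-connected with probability at least $1-1/n$. By the union bound, some partition makes all $r^2$ graphs $7$-connected. In particular, every vertex has at least seven neighbors in each class on the opposite side.

Apply Proposition II.1(iii) with $D=I_1\cup J_1$. Move the rows of the resulting set $S$ to $I_1$, and its columns to $J_1$. The new block $(1,1)$ is not doubly chordal. Each new block contains the corresponding old block with $S$ deleted, which is connected because $|S|\le6$. Every other vertex of the new block has a neighbor in that connected part. So all new blocks are connected. ∎

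**Proof of Corollary III.3.** Theorem III.1 gives (i)⇒(ii). Proposition III.1(ii) gives (ii)⇒(iv), the case $k=0$ being trivial. The implications (ii)⇒(iii) and (iv)⇒(v) are immediate. Since (A) always holds for $r=1$, Theorem III.2 gives (iii)⇒(i) and (v)⇒(i). ∎

**Proof of Proposition IV.1.** The pattern is a cycle with $2m$ edges, so $k=1$. Put $s_e=1$ at the diagonal positions and $s_e=-1$ at the others. The function
$$\Phi(x)=\sum_{e\in\Omega}s_e\log x_e$$
vanishes at every point of $\mathfrak M_1$ with positive coordinates. The diagonal entries of $\mu$ alternate between $2$ and $1/2$, and its other entries equal $1$. Thus $\sum_es_e/\mu_e^2=9m/8$.

Since $\sigma^2\log m\to0$, we have $\max_e|\sigma Z_e|\le1/8$ with probability tending to one. On that event, Taylor's formula gives
$$\Phi(Y)=\sigma\sum_e\frac{s_eZ_e}{\mu_e}-\frac{\sigma^2}2\sum_e\frac{s_eZ_e^2}{\mu_e^2}+O\Big(\sigma^3\sum_e|Z_e|^3\Big).$$
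The first term is $O_p(\sigma\sqrt m)$ and the last is $O_p(m\sigma^3)$. Both are $o_p(m\sigma^2)$. By the law of large numbers,
$$\Phi(Y)=-\big(\tfrac9{16}+o_p(1)\big)m\sigma^2.$$

Let $x\in\mathfrak M_1$ satisfy $\|Y-x\|\le1/8$. All coordinates are at least $1/4$ along the segment from $Y$ to $x$. Hence $\Phi(x)=0$ and $|\Phi(Y)|\le4\sqrt{2m}\,\|Y-x\|$. It follows that on the same event,
$$T_1\ge\min\Big\{\frac1{64\sigma^2},\ \frac{\Phi(Y)^2}{32m\sigma^2}\Big\}.$$
Both terms tend to infinity in probability. ∎
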